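# A Dichotomy for Gradient Learning in Nonsmooth Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many Black-Box Optimization (BBO) methods descend along a least-squares slope fitted to nearby evaluations. On smooth objectives, any sampling region gives a convergent method. We determine what happens on convex objectives with kinks. Consider two-point descent with step sizes $\alpha_k$ and radii $\varepsilon_k$, sampling from a convex body. It minimizes every coercive Lipschitz convex function if the body is a centered ellipsoid, or if $\varepsilon_k/\alpha_k\to0$. For every other body, if $\varepsilon_k/\alpha_k$ stays bounded away from zero, it drives some piecewise linear convex function to $+\infty$, almost surely and from every starting point. The divergence extends to all non-elliptical sampling laws, including Rademacher, sparse and low-rank perturbations. With non-Gaussian i.i.d. coordinates, descent on a convex function can follow an arbitrary differential equation, and finding a small fitted slope requires exponentially many evaluations. A fast-shrinking radius, in contrast, gives the rate $\sqrt{n/T}$ for every centered convex body. Finally, we prove that randomized smoothing is the only linear gradient estimator that is consistent on Lipschitz functions.

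## 1. Introduction

Objectives that come from simulations, worst-case costs or piecewise linear networks often have kinks, and often they can only be evaluated. A common way to optimize them is to sample around the current candidate, fit a slope, and step against it. Explicit Gradient Learning (EGL) (Sinay et al., 2020) is built on the population version of this slope, the *mean-gradient* over an arbitrary convex region. Its authors prove convergence for smooth convex functions. They also argue, from a continuity property and from experiments, that the method suits far less regular objectives. This leaves a basic question: for which sampling regions and schedules does a learned slope lead to the minimum of a nonsmooth function?

**Related Work** For smooth objectives, the perturbation law may be chosen almost freely. Examples include coordinate differences (Kiefer & Wolfowitz, 1952), the random signs of SPSA (Spall, 1992) and other non-Gaussian laws (Gao & Sener, 2022). The accuracy guarantees for the weighted extension of EGL also assume differentiability (Kfir et al., 2025).

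For nonsmooth objectives, the standard analysis requires an estimator whose mean is the gradient of a smoothed objective (Ermoliev et al., 1995; Flaxman et al., 2005). With Gaussian forward differences, Nesterov & Spokoiny (2017) obtain error $O(n/\sqrt T)$ after $T$ steps in dimension $n$. Duchi et al. (2015) reach $O(\sqrt{n\log n/T})$ by adding a second perturbation, and Shamir (2017) reaches $O(\sqrt{n/T})$ with symmetric differences on a sphere. Particular difference formulas are known to miss the subdifferential (see Khan & Yuan, 2020). On the other hand, He et al. (2003) state a convergence theorem for SPSA on nondifferentiable convex functions. We know of no earlier characterization of the laws or schedules that work.

Several existing ideas enter our proofs:

- Elliptical laws are characterized by linear regression (Eaton, 1986).
- Convex functions are nearly linear around most points (Lee et al., 2018).
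- A regularized switching surface can carry "hidden" dynamics (Jeffrey, 2014).

**Our contribution** We give a necessary and sufficient condition for convergence on nonsmooth convex functions (Theorem 1). Unless the sampling law is elliptical, a kink creates a drift along itself that does not weaken as the radius shrinks. Under every classical stochastic approximation schedule, this drift can carry the iterates uphill forever (Theorem 2). In particular, convexity and the standard gain conditions do not suffice for SPSA.

When the radius shrinks faster than the step, the method's own randomness keeps it away from kinks. We then get error $O(\sqrt{n/T})$ for every centered convex body, and for the unmodified Gaussian method of Nesterov and Spokoiny (Theorem 3). We further show that the drift can encode any vector field (Theorem 4), and we classify all consistent linear estimators (Theorem 5).

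Sections 2 and 3 set up the problem and explain the drift. Section 4 states the results and Section 5 discusses their limits. All proofs are in the Appendix.

## 2. Background

Throughout, $n\ge2$. Let $\mathcal F$ be the class of convex Lipschitz functions $f:\mathbb R^n\to\mathbb R$ with $f(x)\to\infty$ as $\|x\|\to\infty$. We write $x^*$ for a minimizer and $f^*=f(x^*)$.

A *sampling law* $\mu$ is the law of a random vector $\tau\in\mathbb R^n$ with all moments finite and with $M=\mathbb E[\tau\tau^T]$ invertible. It is *elliptical* if the law of $M^{-1/2}\tau$ is rotation invariant. The uniform law on a convex body is elliptical exactly when the body is an ellipsoid centered at $0$. By Maxwell's theorem, a law with i.i.d. coordinates is elliptical exactly when it is a centered Gaussian.

A *schedule* is a pair of positive sequences with $\alpha_k\to0$, $\sum_k\alpha_k=\infty$ and $\varepsilon_k\downarrow0$. Put $t_k=\sum_{j<k}\alpha_j$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on everything before step $k$.

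> **Algorithm 1: Two-Point Descent**
>
> **Input:** $x_0$, $\mu$, $(\alpha_k)$, $(\varepsilon_k)$
>
> **for** $k=0,1,\dots$ **do**
>
> - *Explore:* draw $\tau_k\sim\mu$ and set $D_k=\big(f(x_k+\varepsilon_k\tau_k)-f(x_k)\big)/\varepsilon_k$
> - *Descend:* $x_{k+1}\leftarrow x_k-\alpha_kD_k\tau_k$
>
> **return** the best iterate

The algorithm commutes with linear changes of variables. **We therefore assume $M=I$**, except in the numerical example of Section 3.2. For balls, cubes and centered i.i.d. laws, this only rescales $\alpha_k$ and $\varepsilon_k$.

## 3. Motivation

### 3.1 The Mean-Gradient

**Definition 1.** The mean-gradient of $f$ at $x$, with law $\mu$ and radius $\varepsilon$, is
$$g_\varepsilon(x)=\arg\min_g\ \mathbb E\,|g\cdot\varepsilon\tau-f(x+\varepsilon\tau)+f(x)|^2=\frac1\varepsilon\,\mathbb E\big[\tau\,(f(x+\varepsilon\tau)-f(x))\big].$$

For the uniform law on a convex body, this is the definition of Sinay et al. (2020). Algorithm 1 is its simplest Monte-Carlo implementation, since $\mathbb E_k[D_k\tau_k]=g_{\varepsilon_k}(x_k)$. The following fact is standard.

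**Proposition 1 (potential).** *If $\mu$ is elliptical and $f$ is convex and $L$-Lipschitz, then $g_\varepsilon=\nabla f_\varepsilon$ for a convex function $f_\varepsilon$ with $|f_\varepsilon-f|\le C_\mu L\varepsilon$.*

For the uniform law on a ball, $f_\varepsilon$ is the convolution of $f$ with the Epanechnikov kernel. The identity $g_\varepsilon=\nabla f_\varepsilon$ then holds for every locally integrable $f$, which supports the robustness claim made for EGL. Other shapes behave differently.

### 3.2 An Illustrative Example

Let $\tau$ be uniform on $[-1,1]^2$, so that the least-squares slope is $3\,\mathbb E[\tau f(x+\varepsilon\tau)]/\varepsilon$. With $s=2x_1+x_2$, consider
$$f(x)=\max(4s,-s)+\tfrac1{10}|x_1-2x_2|$$
at the point $x=(t,-2t-\varepsilon)$, where $t>\varepsilon$. Integrating over the triangle with vertices $(0,1),(1,1),(1,-1)$ gives $3\,\mathbb E[\tau(2\tau_1+\tau_2-1)_+]=(\tfrac38,\tfrac14)$. Hence
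$$g_\varepsilon(x)=5\left(\tfrac38,\tfrac14\right)-(2,1)+\tfrac1{10}(1,-2)=-\tfrac1{40}(1,-2).$$

Descent therefore moves in the direction $(1,-2)$. Yet $f$ increases in this direction at *every* point of the sampled square. The next iterate has the same form, so the ascent never stops, however small $\varepsilon$ is.

Every non-elliptical law has such a kink, and the iterates are attracted to the place where the slope is wrong.

**Proposition 2 (ridge drift).** *Let $\mu$ be non-elliptical. There are orthonormal $w,v$ and numbers $\theta\in(0,1)$, $z_*\in\mathbb R$, $\beta>0$ with the following property. Let $h(s)=s_+-\theta s$. The mean-gradient of $h(w\cdot x)$ depends only on $z=w\cdot x/\varepsilon$, and its components $A(z)$ along $w$ and $B(z)$ along $v$ are bounded and continuous. Moreover:*

1. *$A$ is nondecreasing, and $z_*$ is its only zero.*
2. *$B(z_*)=-\beta$.*

## 4. Design & Analysis

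**Theorem 1 (dichotomy).** *Let $\mu$ have a density, and run Algorithm 1 with a schedule for which $\varepsilon_k/\alpha_k$ has a limit in $[0,\infty]$.*

1. *If $\mu$ is elliptical or the limit is $0$, then $\liminf_kf(x_k)=f^*$ almost surely, for every $f\in\mathcal F$ and every $x_0$.*
2. *Otherwise there is a piecewise linear $f\in\mathcal F$ such that $f(x_k)\to+\infty$ almost surely, for every $x_0$.*

The next two subsections strengthen its two halves.

### 4.1 Divergence with a Slowly Shrinking Radius

The negative half needs no density. It also holds for any sufficiently accurate model of the mean-gradient.

**Theorem 2 (divergence).** *Let $\mu$ be non-elliptical. There are $\gamma>0$ and a piecewise linear, 1-Lipschitz $f_0\in\mathcal F$, with unique minimizer $0$, such that the following holds. Let $f=Lf_0$ with $L>0$, and let $x_{k+1}=x_k-\alpha_k\hat g_k$. The positive numbers $\alpha_k,\varepsilon_k$ may depend on the past, provided that $\varepsilon_k$ is nonincreasing and $\sum\alpha_k=\infty$. Suppose that for some constants $S,k_0$ and all $k\ge k_0$,*
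$$\|\mathbb E_k\hat g_k-g_{\varepsilon_k}(x_k)\|\le\gamma L,\qquad \mathbb E_k\|\hat g_k\|^2\le SL^2,\qquad SL\alpha_k\le\gamma\varepsilon_k. \tag{1}$$
*Then $\liminf_kf(x_k)/t_k>0$ almost surely, for every $x_0$.*

The first two conditions hold for:

- the exact mean-gradient, Algorithm 1 and its mini-batch versions;
- SPSA, with $\mu$ uniform on $\{\pm1\}^n$;
- central coordinate differences, with $\mu$ uniform on $\{\pm\sqrt n\,e_i\}$;
- the pairwise regression $g^{MSE}$ of Sinay et al. (2020), on sufficiently many uniform samples from a convex body with centroid $0$ (Appendix A.2).

The classical gain condition $\sum\alpha_k^2/\varepsilon_k^2<\infty$ implies the third condition for every $L$.

Projecting onto a convex set with $0$ in its interior does not restore convergence. A convergent run would eventually stop projecting, and Theorem 2 applies from every starting time.

### 4.2 Convergence with a Fast-Shrinking Radius

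In the smooth analysis of EGL, the ratio $\varepsilon/\alpha$ is sent to zero. Theorem 1 shows that on nonsmooth objectives this is exactly the condition that makes the shape irrelevant. It also yields a rate.

**Theorem 3 (rate for every convex body).** *There is a universal constant $C$ with the following property. Let $\mu$ be the standard Gaussian, or the uniform law on a convex body with centroid $0$ and $M=I$. Let $f$ be convex and $L$-Lipschitz, with a minimizer satisfying $\|x_0-x^*\|\le R_0$. For $T\ge n$, run Algorithm 1 with constant $\alpha=R_0/(L\sqrt{nT})$ and constant $0<\varepsilon\le R_0(nT)^{-C}$. Then*
$$\mathbb E\min_{k\le T}f(x_k)-f^*\le CLR_0\sqrt{n/T}.$$

The difficulty is that the step $D_k\tau_k$ depends on $f$, so the objective might steer the iterates onto its own kinks. We show that convexity prevents this. The argument takes place in two-dimensional sections, which keeps all losses polynomial in $n$.

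### 4.3 Arbitrary Dynamics

One might hope that a non-elliptical method still descends on some other potential. For product laws, its limiting dynamics are in fact unrestricted. Below, $\operatorname{clip}$ truncates each coordinate to $[-3,3]$.

**Theorem 4 (universality).** *Let $n=2d$, and let $\tau$ have i.i.d. non-Gaussian coordinates with mean $0$ and variance $1$. There are orthonormal coordinates $x=(s,u)\in\mathbb R^d\times\mathbb R^d$ with the following properties.*

1. *Let $b:\mathbb R^d\to[-1,1]^d$ be $C^2$ and vanish outside $[-3,3]^d$. Let $\Phi_t$ be the flow of $\dot u=b(u)-\operatorname{clip}(u)$. There is $f_b\in\mathcal F$, with a unique minimizer, such that for every $x_0$ and every schedule with $\alpha_k/\varepsilon_k\to0$ and $\sum\alpha_k^2<\infty$, Algorithm 1 almost surely satisfies*
$$\lim_{k\to\infty}\ \max_{l:\ 0\le t_l-t_k\le T}\|u_l-\Phi_{t_l-t_k}(u_k)\|=0\qquad\text{for every }T.$$
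2. *There are $c,C>0$, depending only on the coordinate law, such that for $\varepsilon\le n^{-C}$ the following holds. Any randomized algorithm that, for every $n^C$-Lipschitz $f_b$, finds a point with $\|g_\varepsilon(x)\|_\infty\le c$ with probability $2/3$ needs $2^{\Omega(n)}$ evaluations.*

After rescaling, every smooth vector field on a cube has the form in part 1. Periodic and chaotic flows thus occur as limiting dynamics of convex minimization.

For Gaussian coordinates, the task in part 2 takes $\operatorname{poly}(n,1/\varepsilon)$ evaluations (Nesterov & Spokoiny, 2017). The usual guarantee, a small mean-gradient after polynomially many evaluations, therefore singles out the Gaussian among centered i.i.d. laws.

### 4.4 Other Weights

Could the same samples be combined in a better way? A *linear estimator* is a map
$$G_\varepsilon f(x)=\frac1\varepsilon\int f(x+\varepsilon\tau)\,d\nu(\tau)$$
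that returns the gradient of every affine function. Here $\nu$ is an $\mathbb R^n$-valued measure with $\int(1+\|\tau\|)\,d|\nu|<\infty$. This includes the means of random difference formulas.

Call the estimator *consistent* if, for every Lipschitz $f$ and all $x_j\to x$ and $\varepsilon_j\to0$, every limit point of $G_{\varepsilon_j}f(x_j)$ lies in the Clarke subdifferential $\partial f(x)$.

**Theorem 5 (smoothing is necessary).**

1. *A linear estimator is consistent if and only if $G_\varepsilon f(x)=\int K(\tau)\nabla f(x+\varepsilon\tau)\,d\tau$ for a probability density $K$.*
2. *Suppose $\nu$ is concentrated on a set of zero $(n-1)$-dimensional Hausdorff measure. Then there are a point $y$ and a maximum $f$ of two linear functions, with no stationary point, such that $G_\varepsilon f(\varepsilon y)=0$ for all $\varepsilon>0$.*

Sufficiency in part 1 is classical (Ermoliev et al., 1995). Part 2 shows that no choice of weights repairs finite stencils, perturbations with at most $n-2$ nonzero entries, or rank-$r$ perturbations of a $p\times q$ matrix with $(p-r)(q-r)\ge2$.

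## 5. Conclusions

On nonsmooth convex objectives, two-point mean-gradient descent has two ways to succeed: sample elliptically, or shrink the radius faster than the step. Otherwise a kink can move the iterates uphill, and a more accurate model of the mean-gradient does not help.

The results have three limits. The fast-radius guarantee assumes a density and exact evaluations. Its exponent is not optimized, and the proof uses $\varepsilon\le R_0(nT)^{-320}$. The sampling law is also fixed, so regions that turn with the previous gradient, such as the cones of EGL, need a separate analysis.

---

# Appendix

## A. Theoretical Analysis

### A.1 The Mean-Gradient

**Proof of Proposition 1.** Write $\tau=r\vartheta$, with $\vartheta$ uniform on the sphere and independent of $r$. Let $\bar f_a(x)$ be the average of $f$ over the ball of radius $a$ at $x$. The divergence theorem gives $\nabla\bar f_a(x)=\frac na\mathbb E[\vartheta f(x+a\vartheta)]$. Thus $g_\varepsilon=\nabla f_\varepsilon$ for
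$$f_\varepsilon=\mathbb E\big[\tfrac{r^2}{n}\,\bar f_{\varepsilon r}\big].$$
Since $\mathbb Er^2=n$, this is an average of convex functions, and $|f_\varepsilon-f|\le L\varepsilon\,\mathbb Er^3/n$. ∎

**Proof of Proposition 2.** For orthonormal $w,v$, put $X=w\cdot\tau$, $Y=v\cdot\tau$ and $\ell(z,X)=(z+X)_+-z_+$. The mean-gradient of $(w\cdot x)_+$ is $\mathbb E[\tau\,\ell(z,X)]$. Its components
$$A_0(z)=\mathbb E[X\ell(z,X)],\qquad B(z)=\mathbb E[Y\ell(z,X)]$$
are bounded and continuous, because $|\ell|\le|X|$. Since $\mathbb E[XY]=0$,
$$B(z)=\mathbb E[Y(z+X)_+]\ \ (z\le0),\qquad B(z)=\mathbb E[Y(-z-X)_+]\ \ (z\ge0). \tag{2}$$

Suppose $B\equiv0$ for every pair $w,v$. Apply Taylor's formula
$$\varphi(X)=\varphi(0)+\varphi'(0)X+\int_0^\infty\varphi''(t)(X-t)_+\,dt+\int_{-\infty}^0\varphi''(t)(t-X)_+\,dt$$
to $\varphi(t)=e^{irt}$. With (2), it gives $\mathbb E[Y(e^{irX}-1)]=0$ for all $r$. Hence all tangential derivatives of $\chi(\xi)=\mathbb E[e^{i\xi\cdot\tau}-i\xi\cdot\tau]$ vanish. Spheres are connected, so $\chi$ is radial. The identity $\chi(\xi)=\chi(-\xi)$ shows that $\xi\cdot\mathbb E\tau$ is bounded, so $\mathbb E\tau=0$. The characteristic function of $\mu$ is then radial, a contradiction.

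Choose $w,v,z_*$ with $B(z_*)\ne0$. By continuity we may take $z_*\ne0$, and by reversing $v$ we may take $B(z_*)=-\beta<0$.

For each $X$, the function $z\mapsto X\ell(z,X)$ is nondecreasing from $0$ to $X^2$, and it is strictly increasing between $0$ and $-X$. By (2), $z_*$ lies strictly between $0$ and $-X$ with positive probability. So $A_0$ is nondecreasing from $0$ to $1$, and strictly increasing near $z_*$. Set $\theta=A_0(z_*)\in(0,1)$. Subtracting $\theta\,w\cdot x$ from the objective gives $A=A_0-\theta$ and leaves $B$ unchanged. ∎

### A.2 Divergence Analysis

With the data of Proposition 2, define
$$\psi(z)=\frac{z-z_*}{\sqrt{1+(z-z_*)^2}},\qquad \phi=\psi A,\qquad W(s,\varepsilon)=\sqrt{\varepsilon^2+(s-\varepsilon z_*)^2}+(1+|z_*|)\varepsilon .$$
The function $\phi$ is nonnegative, and bounded away from zero outside each neighborhood of $z_*$. So for every $\delta>0$ there is $K_\delta\ge0$ with
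$$|B(z)+\beta|\le\delta+K_\delta\,\phi(z)\qquad\text{for all }z. \tag{3}$$
The function $W$ is at least $|s|$, is 1-Lipschitz in $s$, and is nondecreasing in $\varepsilon$. Since $\partial_sW=\psi(s/\varepsilon)$ and $\partial_s^2W\le1/\varepsilon$,
$$W(s-y,\varepsilon)\le W(s,\varepsilon)-\psi(s/\varepsilon)\,y+\frac{y^2}{2\varepsilon}. \tag{4}$$

**Proof of Theorem 2.** Conditioning on the past, we may assume $k_0=0$. Let $K=K_{\beta/2}$, and choose $\gamma\in(0,1]$ with $(1+K)(\sqrt n+3)\gamma\le\beta/4$. Set
$$f_0(x)=\tfrac12\big(h(w\cdot x)+\gamma\|x\|_\infty\big),\qquad Q(x,\varepsilon)=v\cdot x-K\,W(w\cdot x,\varepsilon).$$

By Bessel's inequality, the mean-gradient of a 1-Lipschitz function has norm at most $\sqrt n$. So $\frac2L\mathbb E_k\hat g_k$ is within $(\sqrt n+2)\gamma$ of the mean-gradient of $h(w\cdot x)$.

Put $z_k=w\cdot x_k/\varepsilon_k$ and $I_k=Q(x_{k+1},\varepsilon_k)-Q(x_k,\varepsilon_k)$. By (4), then (3) and (1),
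$$\begin{aligned}
\mathbb E_kI_k&\ge\frac{\alpha_kL}2\Big(-B(z_k)+K\phi(z_k)-(1+K)(\sqrt n+2)\gamma\Big)-\frac{K\alpha_k^2SL^2}{2\varepsilon_k}\\
&\ge\frac{\alpha_kL}{2}\Big(\frac\beta2-(1+K)(\sqrt n+3)\gamma\Big)\ \ge\ \frac{\alpha_kL\beta}8 .
\end{aligned}$$

Also $\mathbb E_kI_k^2\le(1+K)^2SL^2\alpha_k^2$, and $\alpha_k$ is bounded by (1). Since $\sum\alpha_k/(1+t_{k+1})^2\le1$, the martingale $\sum_k(I_k-\mathbb E_kI_k)/(1+t_{k+1})$ is bounded in $L^2$. Kronecker's lemma gives $\sum_{j<k}(I_j-\mathbb E_jI_j)=o(t_k)$ almost surely.

Decreasing $\varepsilon$ can only increase $Q$. Therefore
$$v\cdot x_k\ \ge\ Q(x_k,\varepsilon_k)\ \ge\ Q(x_0,\varepsilon_0)+\sum_{j<k}I_j\ \ge\ \frac{L\beta}8t_k-o(t_k).$$
The claim follows from $f(x)\ge L\gamma\,(v\cdot x)/(2\sqrt n)$. ∎

Algorithm 1 satisfies the first two conditions of (1) with $S=\mathbb E\|\tau\|^4$. If $\liminf\varepsilon_k/\alpha_k>0$, the third holds for small $L$. **This proves Theorem 1(2).**

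**The pairwise regression.** For $m$ uniform samples from a body with centroid $0$, we have $g^{MSE}=\hat\Sigma_m^{-1}\hat c_m$. Here $\hat\Sigma_m$ and $\hat c_m$ are the unbiased sample covariances of $\tau$ with itself and with $f(x+\varepsilon\tau)/\varepsilon$. With constants depending only on the body,
$$\|\hat c_m\|\le CL,\qquad \mathbb E\|\hat c_m-\hat\Sigma_mg_\varepsilon(x)\|^2\le CL^2/m.$$

For a unit vector $e$, the variable $e\cdot\tau$ has a uniformly bounded density, so $\mathbb P(e^T\hat\Sigma_me\le t^2)\le C_mt^{m-1}$. A $t$-net of the sphere gives $\mathbb P(\lambda_{\min}(\hat\Sigma_m)\le t^2)\le C_m't^{m-n}$. Thus $\mathbb E\|\hat\Sigma_m^{-1}\|^2$ is finite for $m=n+5$.

For larger $m$, the matrix $\hat\Sigma_m$ is the average of the covariances of its subsamples of size $n+5$. Jensen's inequality therefore gives the same bound. So $g^{MSE}$ has second moment $O(L^2)$ and bias $O(L/\sqrt m)$, as (1) requires.

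### A.3 Convergence Analysis

By rescaling $f$ and $\alpha_k$, assume that $f$ is 1-Lipschitz.

Call a Borel set *$a$-thin* if, for some unit vector $e$, it meets every plane containing the line $\mathbb Re$ in area at most $a$. Let $\omega(a)$ be the supremum of $\mu$ over all $a$-thin sets.

**Lemma 1.** *For the laws of Theorem 3, $\omega(a)\le Cn^2a$ with $C$ universal. For every law with a density, $\omega(a)\to0$ as $a\to0$.*

*Proof.* Write $\tau=y_1e+y_2\vartheta$, where $y_2>0$ and $\vartheta\perp e$ is a unit vector. It suffices to bound the density of $(y_1,y_2)$ given $\vartheta$. For the Gaussian, it is the product of a normal and a chi density, and is bounded by a universal constant.

For a convex body, it is proportional to $y_2^{n-2}$ on a convex section $V'$. A centered body with $M=I$ contains the unit ball (Kannan et al., 1995), so $|V'|\ge\pi/2$. Shrink $V'$ by the factor $1/n$ towards a point where $y_2$ is maximal. The resulting set has area $|V'|/n^2$. On it, $y_2^{n-2}$ is at least $(1-1/n)^{n-2}\ge1/3$ of its maximum. So the density is at most $3n^2/|V'|\le2n^2$.

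Finally, up to an arbitrarily small error in $L^1$, any density is dominated by a multiple of the Gaussian density. ∎

**Lemma 2 (the step is spread out).** *Let $D$ be convex and 1-Lipschitz with $D(0)=0$. Let the Borel set $\mathcal B$ meet every line parallel to $e$ in length at most $\ell$. Then*
$$\mathcal A=\{\tau:\ \|\tau\|\le R,\ |D(\tau)|\ge\delta,\ D(\tau)\tau\in\mathcal B\}$$
*is $18R^3\delta^{-2}\sqrt\ell$-thin.*

*Proof.* Fix a plane $\Pi\supset\mathbb Re$. On $\mathcal A$ we have $\delta^2\le\|D(\tau)\tau\|\le R^2$. For a unit vector $\vartheta\in\Pi$, let $\lambda(\vartheta)$ be the Lebesgue measure of $\{\log r:\ \delta^2\le r\le R^2,\ r\vartheta\in\mathcal B\}$. The part of $\mathcal B\cap\Pi$ within distance $R^2$ of the origin has area at most $2R^2\ell$. Polar coordinates give
$$\int\lambda(\vartheta)\,d\vartheta\le2R^2\ell/\delta^4 .$$

We now bound the length of $\{t\in(0,R]:t\vartheta\in\mathcal A\}$. Put $\varphi(t)=D(t\vartheta)$ and $q(t)=\log(t|\varphi(t)|)$. By convexity, $\{\varphi>0\}$ and $\{\varphi<0\}$ are intervals.

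- Where $\varphi>0$, we have $\varphi'\ge\varphi/t$, so $q'\ge2/R$. This interval contributes at most $\min(R,R\lambda(\vartheta)/2)\le R\sqrt{\lambda(\vartheta)}$.
- Where $\varphi<0$, the function $q=\log t+\log(-\varphi)$ is $R^{-2}$-strongly concave. So $\{|q'|\le\kappa\}$ has length at most $2\kappa R^2$. The rest consists of at most two intervals on which $q$ is monotone, and these contribute at most $2\lambda(-\vartheta)/\kappa$. Optimizing $\kappa$ gives $4R\sqrt{\lambda(-\vartheta)}$.

By polar coordinates and Cauchy–Schwarz,
$$|\mathcal A\cap\Pi|\le5R^2\int\sqrt{\lambda}\,d\vartheta\le5R^2\sqrt{4\pi R^2\ell/\delta^4}\le18R^3\delta^{-2}\sqrt\ell .\qquad∎$$

Define the normalized second difference
$$\eta_k=\frac{f(x_k+\varepsilon_k\tau_k)+f(x_k-\varepsilon_k\tau_k)-2f(x_k)}{\varepsilon_k\|\tau_k\|}\in[0,2].$$
Let $p_k$ be the subgradient of least norm at $x_k$. The subgradient inequality at $x_k\pm\varepsilon_k\tau_k$ gives $0\le D_k-p_k\cdot\tau_k\le\eta_k\|\tau_k\|$. Thus
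$$D_k\tau_k=\tau_k\tau_k^Tp_k+r_k,\qquad\|r_k\|\le\eta_k\|\tau_k\|^2. \tag{5}$$

**Lemma 3 (the next iterate avoids kinks).** *Let $\mu$ have a density, and let $R\ge1$, $\delta\in(0,1]$, $c>0$ and $\varepsilon_{k+1}\le\varepsilon_k$. If $f(x_k)-f^*\ge\max\{c\|x_k-x^*\|,\,4R\varepsilon_k\}$, then*
$$\mathbb P_k(\eta_{k+1}\ge\delta)\le2\mu(\|\tau\|>R)+\omega(8R\delta/c)+\omega\big(26R^4\delta^{-3}\sqrt{\varepsilon_k/\alpha_k}\big).$$

*Proof.* The first term allows us to assume $\|\tau_k\|,\|\tau_{k+1}\|\le R$. Let $D(\tau)=(f(x_k+\varepsilon_k\tau)-f(x_k))/\varepsilon_k$. For $\|\tau\|\le R$,
$$f(x_k+\varepsilon_k\tau)-f(x^*+\varepsilon_k\tau)\ge f(x_k)-f^*-2R\varepsilon_k\ge\tfrac c2\|x_k-x^*\|.$$
By convexity, $D$ has slope at least $c/2$ in the direction of $x_k-x^*$ throughout this ball. So $\{\|\tau\|\le R,\ |D|<\delta\}$ meets lines in that direction in length at most $4\delta/c$, and it is $8R\delta/c$-thin. This accounts for the second term.

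Now fix $\tau_{k+1}$, which is independent of $\tau_k$. Let $e$ be its direction and let $a=\varepsilon_{k+1}\|\tau_{k+1}\|$. The nonnegative function $f(y+ae)+f(y-ae)-2f(y)$ has integral at most $2a^2$ along each line parallel to $e$, because the slope of $f$ increases by at most $2$ along the line.

The set where this function is at least $\delta a$ therefore meets each such line in length at most $2R\varepsilon_k/\delta$. The event $\eta_{k+1}\ge\delta$ says that $x_k-\alpha_kD(\tau_k)\tau_k$ lies in this set. Lemma 2, with $\ell=2R\varepsilon_k/(\alpha_k\delta)$, gives the third term. ∎

**Proof of Theorem 1(1).** Fix $\Delta>0$ and $k_0$. Let $E_k$ be the event that $f(x_j)-f^*\ge\Delta$ for all $k_0\le j\le k$. Put $U(x)=\sqrt{1+\|x-x^*\|^2}$, so that $\|\nabla U\|\le1$ and $\nabla^2U\preceq I$. A coercive convex function grows at least linearly. Hence there is $c>0$ such that $f-f^*\ge cU$ wherever $f-f^*\ge\Delta$. We claim that
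$$\mathbb E\big[\nabla U(x_k)\cdot D_k\tau_k;\ E_k\big]\ge c\,\mathbb P(E_k)-o(1). \tag{6}$$

If $\mu$ is elliptical, Proposition 1 gives $g_\varepsilon(x)\cdot(x-x^*)\ge f(x)-f^*-2C_\mu\varepsilon$, and (6) follows.

If $\varepsilon_k/\alpha_k\to0$, apply Lemmas 1 and 3 on $E_{k-1}$. Let $k\to\infty$, then $\delta\to0$, then $R\to\infty$. This gives $\mathbb E[\eta_k^2;E_{k-1}]\to0$, so $\mathbb E[\|r_k\|;E_k]\to0$ by Cauchy–Schwarz. Now (6) follows from (5) and $p_k\cdot(x_k-x^*)\ge f(x_k)-f^*$.

Since $E_{k+1}\subset E_k$ and $\mathbb E_k\|D_k\tau_k\|^2$ is bounded,
$$\mathbb E[U(x_{k+1});E_{k+1}]\le\mathbb E[U(x_k);E_k]-c\,\alpha_k\mathbb P(E_k)+o(\alpha_k).$$
As $U\ge0$ and $\sum\alpha_k=\infty$, the nonincreasing sequence $\mathbb P(E_k)$ tends to $0$. This holds for every $\Delta$ and $k_0$. ∎

**Proof of Theorem 3.** Scale so that $L=R_0=1$. Put $N=nT\ge n^2$ and take $\varepsilon\le N^{-320}$. All constants below are universal.

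Borell's lemma states that under a log-concave law, a seminorm exceeds $t$ times its mean with probability at most $Ce^{-t/C}$. It gives
$$\mathbb E\|\tau\|^8\le Cn^4,\qquad\mathbb E\big[\|\tau\|^2(p\cdot\tau)^2\big]\le Cn\|p\|^2,\qquad\mu(\|\tau\|>N)\le Ce^{-\sqrt N/C}.$$

Let $\sigma$ be the first $k$ with $f(x_k)-f^*\le1/N$ or $\|x_k-x^*\|>N^3$. Before time $\sigma$, Lemma 3 applies with $R=N$, $c=N^{-4}$ and $\delta=N^{-40}$. By Lemma 1, its right side is at most $CN^{-34}$. For $k\ge1$ we obtain
$$\mathbb E[\eta_k^4;\,k<\sigma]\le CN^{-32},\qquad\mathbb E[\|r_k\|^2;\,k<\sigma]\le CN^{-15}.$$
Expand the square, and use (5) and $n\alpha^2=1/T$:
$$\mathbb E\big[\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2;\ k<\sigma\big]\le-2\alpha\,\mathbb E[f(x_k)-f^*;\ k<\sigma]+C/T .$$
The first step satisfies $\mathbb E\|x_1-x^*\|^2\le2+2\alpha^2\mathbb E\|\tau\|^4\le C$, because $T\ge n$. Summing over $1\le k\le T$ gives
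$$\mathbb E\big[\min_{k\le T}f(x_k)-f^*;\ \sigma>T\big]\le\frac C{\alpha T}=C\sqrt{n/T}.$$

If $\sigma\le T$, then either the best gap is at most $1/N$, or an iterate has left the ball of radius $N^3$. The latter requires $\|\tau_j\|>N$ for some $j<T$, which has probability at most $C/N$. In that case the best gap is still at most $f(x_0)-f^*\le1$. ∎

## B. Arbitrary Dynamics

**The objective.** Split $x$ into $d$ blocks $x^i\in\mathbb R^2$. By Maxwell's theorem, the law of one block of $\tau$ is non-elliptical. Apply Proposition 2 to it, and divide $h$ by $\beta$, so that $B(z_*)=-1$. Set $s_i=w\cdot x^i$ and $u_i=v\cdot x^i$.

Let $\Lambda\ge1$ bound all $\|\nabla b_i\|$ and $\|\nabla^2b_i\|$. Let $H$ be the function with $H(0)=0$ and $H'=\operatorname{clip}$. Put
$$r=\frac1{2d\Lambda},\qquad\Gamma=14d\Lambda^2,\qquad\rho(y)=y\,(1-y/r)_+^3\quad(y\ge0).$$
Then $\rho(0)=0$, $\rho'(0)=1$, $0\le\rho\le r$, $|\rho'|\le1$ and $|\rho''|\le6/r$. On $\mathbb R_+^d\times\mathbb R^d$, define
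$$\Psi(y,u)=\sum_{i=1}^d\Big(2y_i+b_i(u)\rho(y_i)+\Gamma H(y_i)+2u_i+H(u_i)\Big),$$
and let $f_b(x)=\Psi\big(h(s_1),\dots,h(s_d),u\big)$.

In a direction $(p,q)$, the second derivative of $b_i(u)\rho(y_i)$ has absolute value at most
$$r\Lambda\|q\|^2+2\Lambda|p_i|\|q\|+\tfrac6rp_i^2\le\tfrac1d\|q\|^2+\Gamma p_i^2 .$$
It vanishes unless $y_i\le r$ and $u\in[-3,3]^d$, and there the relevant $H$ terms have $H''=1$. Hence $\Psi$ is convex.

Moreover $\partial_{y_i}\Psi\ge1$, so $f_b$ is convex. It is Lipschitz and coercive, and its unique minimizer is $s=0$, $u=(-2,\dots,-2)$.

**Its mean-gradient.** In this section, $O(\cdot)$ hides polynomials in $d$ and $\Lambda$, with coefficients depending on the coordinate law. Since $\nabla\Psi$ is $O(1)$-Lipschitz, linearizing $\Psi$ changes $f_b(x+\varepsilon\tau)-f_b(x)$ by $O(\varepsilon^2\|\tau\|^2)$. The blocks of $\tau$ are independent and centered, so $h(s_i)$ contributes only to block $i$.

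With $z_i=s_i/\varepsilon$, the components of $g_\varepsilon$ are therefore
$$g^s_i=\partial_{y_i}\Psi\cdot A(z_i)+O(\varepsilon),\qquad g^u_i=\partial_{y_i}\Psi\cdot B(z_i)+\partial_{u_i}\Psi+O(\varepsilon). \tag{7}$$
We have $\partial_{y_i}\Psi=2+b_i(u)+O(\|s\|)$ and $\partial_{u_i}\Psi=2+\operatorname{clip}(u_i)+O(\|s\|)$. Writing $F=b-\operatorname{clip}$, we get
$$|g_i^u+F_i(u)|\le3\,|B(z_i)+1|+O(\varepsilon+\|s\|). \tag{8}$$

**Proof of Theorem 4(1).** Let $\hat g_j=D_j\tau_j$, whose conditional moments are all bounded. Fix a block $i$, and write $z_{j,i}=s_{j,i}/\varepsilon_j$ and $W_j=W(s_{j,i},\varepsilon_j)$.

Sum (4) along the run, and replace its linear and quadratic terms by their conditional means. Since $\sum\alpha_j^2<\infty$ and $\alpha_j/\varepsilon_j\to0$, the errors form $L^2$-bounded martingales. By (7) and $\partial_{y_i}\Psi\ge1$, almost surely there are numbers $\delta_k\to0$ such that
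$$W_l\le W_k-\sum_{j=k}^{l-1}\alpha_j\phi(z_{j,i})+\delta_k(1+t_l-t_k)\qquad\text{for all }l\ge k. \tag{9}$$

Let $c>0$ bound $\phi$ from below on $\{|z-z_*|>1\}$. Since $W\ge0$, (9) shows that $|z_{k,i}-z_*|\le1$ for infinitely many $k$. Apply (9) from the last such $k\le l$. For large $l$, this gives $W_l\le C\varepsilon_k+c\alpha_k+\delta_k$. So $W_l\to0$, and hence $s_{l,i}\to0$.

Returning to (9), the sum $\sum_{j=k}^{l-1}\alpha_j\phi(z_{j,i})$ tends to $0$ as $k\to\infty$, uniformly over $t_l-t_k\le T$. Combine this with (3), (8) and the convergence of the martingale $\sum\alpha_j(\hat g_j-\mathbb E_j\hat g_j)$. Over the same windows, we obtain
$$u_l-u_k-\sum_{j=k}^{l-1}\alpha_jF(u_j)\to0$$
uniformly. The field $F$ is bounded and Lipschitz, and $\alpha_j\to0$. Gronwall's inequality completes the proof. ∎

**Proof of Theorem 4(2).** We use the following theorem of Babichenko (2016), which extends Hirsch et al. (1989) to randomized algorithms. There are constants $c_0\in(0,1)$ and $C_0$ such that the following task needs $2^{\Omega(d)}$ queries: given a map $P:[-1,1]^d\to[-1,1]^d$ that is $C_0$-Lipschitz in $\ell_\infty$, find $u$ with $\|P(u)-u\|_\infty\le c_0$, with probability $2/3$.

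Extend $P$ to $\mathbb R^d$ by first projecting onto $[-1,1]^d$. We need a smooth approximation of $P$ that can be evaluated exactly with few queries.

Let $a=c_0/(2C_0)$ and $a'=a/(d+1)$. For $j=0,\dots,d$, take the cubical grid of side $a$, shifted by $ja'$ in every coordinate. Each coordinate of $u$ is closer than $a'/2$ to the walls of at most one grid. So $u$ is at distance at least $a'/2$ from all walls of some grid.

Let $\chi_j$ be a product of smooth one-dimensional cutoffs that vanishes within $a'/4$ of the walls of grid $j$ and equals $1$ at distance at least $a'/2$. Then $\sum_j\chi_j\ge1$. Let $m_j(u)$ be the center of the cell of grid $j$ containing $u$. Let $\zeta$ be a smooth product cutoff that equals $1$ on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. Define
$$b(u)=\zeta(u)\,\frac{\sum_j\chi_j(u)P(m_j(u))}{\sum_j\chi_j(u)} .$$
Then $b$ is smooth with $\Lambda=\operatorname{poly}(d)$, and $\|b-P\|_\infty\le c_0/2$ on $[-2,2]^d$. The function $f_b$ is $\operatorname{poly}(d)$-Lipschitz, and one evaluation of it costs $d+1$ queries to $P$.

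By Proposition 2, we can choose $0<c\le c_0/10$ so that $|A(z)|\le2c$ implies both $|z-z_*|\le1$ and $|B(z)+1|\le c_0/10$.

Suppose $\|g_\varepsilon(x)\|_\infty\le c/2$, with $\varepsilon\le n^{-C}$ and $C$ large. Then all components in (7) are at most $c$ in absolute value. The first equation gives $|A(z_i)|\le2c$ for all $i$, and hence $\|s\|=O(\varepsilon)$. Now (8) gives $\|b(u)-\operatorname{clip}(u)\|_\infty\le c_0/2$.

It follows that $u\in[-2,2]^d$ and $\|P(u)-u\|_\infty\le c_0$. The projection of $u$ onto $[-1,1]^d$ therefore solves the fixed point problem. This proves the claim with the constant $c/2$. ∎

## C. Linear Estimators

**Proof of Theorem 5.** For a unit vector $w$ and $z\in\mathbb R$, put $J(w,z)=\int(z+w\cdot\tau)_+\,d\nu$. We distinguish two cases.

*Case 1: some $J(w,z)$ is not a multiple of $w$.* Let $f(x)=(w\cdot x)_+-J(w,z)\cdot x$ and $y=zw$. Then $f$ has no stationary point, and $G_\varepsilon f(\varepsilon y)=0$ for every $\varepsilon$. In particular, the estimator is not consistent at $0$.

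*Case 2: every $J(w,z)$ is a multiple of $w$.* Let $v\perp w$. Differentiating $v\cdot J(w,z)=0$ twice in $z$, as distributions, shows that the image of the measure $v\cdot\nu$ under $\tau\mapsto w\cdot\tau$ vanishes. Hence
$$\hat\nu(\xi):=\int e^{i\xi\cdot\tau}d\nu=i\,\xi\,q(\xi)$$
for a scalar function $q$. Since $\hat\nu$ is $C^1$, Lipschitz and zero at the origin, $q$ is bounded and $C^1$ away from $0$.

Taking the divergence gives $nq+\xi\cdot\nabla q=\int e^{i\xi\cdot\tau}\,\tau\cdot d\nu$. Integrating $\frac d{dt}\big(t^nq(t\xi)\big)$ over $(0,1]$, we find
$$q(\xi)=\int_0^1t^{n-1}\int e^{it\xi\cdot\tau}\,\tau\cdot d\nu(\tau)\,dt .$$
So $q$ is the Fourier transform of a finite signed measure. Its mass is $1$, by exactness on affine functions, and its distributional gradient is $-\nu$.

A finite measure whose gradient is a finite measure is a function $K\in L^1$ of bounded variation. Integration by parts gives
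$$G_\varepsilon f(x)=\int K(\tau)\nabla f(x+\varepsilon\tau)\,d\tau$$
for every Lipschitz $f$.

*Part 2.* The derivative of a function of bounded variation vanishes on sets of zero $(n-1)$-dimensional Hausdorff measure (Ambrosio et al., 2000, Lemma 3.76). Since $\nu\ne0$, Case 2 is impossible, so Case 1 applies.

*Part 1.* If $K$ is a probability density, consistency follows because $\partial f$ is bounded, convex valued and upper semicontinuous.

Conversely, a consistent estimator falls under Case 2, and it remains to show that $K\ge0$. If not, choose a smooth, compactly supported $\zeta\ge0$ with $\int K\zeta<0$. Put
$$Z(x)=\int_{-\infty}^0\zeta(x+te_1)\,dt,\qquad y_j=2^{-j}e_2,\qquad \varepsilon_j=4^{-j},\qquad f(x)=\sum_{j\ge j_0}\varepsilon_j\,Z\Big(\frac{x-y_j}{\varepsilon_j}\Big).$$

For large $j_0$, the terms are supported on disjoint tubes parallel to $e_1$. So $f$ is Lipschitz and nondecreasing along $e_1$, and every element of $\partial f(0)$ has a nonnegative first coordinate.

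Measured in units of $\varepsilon_j$, the distance from $y_j$ to the other tubes tends to infinity. Since $K\in L^1$,
$$e_1\cdot G_{\varepsilon_j}f(y_j)\to\int K\zeta<0 ,$$
which contradicts consistency. ∎
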